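# Sharp Limits on Reach-Avoid Guarantees through Contractive Bellman Backups

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reach-avoid value measures the margin with which a system can reach a target while avoiding failure. Reinforcement learning methods approximate it by replacing its Bellman backup with a $\gamma$-contraction. The discounted backup of Hsu, Rubies-Royo, Tomlin and Fisac is conservative and loses up to $1-\gamma^T$ of the margin range on a task that takes $T$ steps. We determine how far this can be improved by contractions that store $k$ numbers, or heads, per state. For monotone backups and a monotone $L$-Lipschitz readout, the optimal loss has order $\min\{1,T\ln(1/\gamma)/\ln L\}^k$, up to constants depending only on $k$. Thus first-order convergence is optimal for one head, and each further head gains exactly one order. When the horizon is unknown, we allow arbitrary contractions and discontinuous readouts definable in an o-minimal structure, which includes standard neural networks with exact comparisons. The optimal value error and the optimal policy regret are then both exactly $1/(k+1)$ of the range, for every $\gamma$. Finally, if failure must also be avoided after the target is reached, no finite number of heads recovers even the winning set with such a readout.

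## I. Introduction

Autonomous systems increasingly consult a learned value function to decide whether a task can be completed safely. The size of this value matters as well as its sign. It tells a supervisory controller how much margin remains, and it makes a policy prefer a wide passage to a narrow one.

Hamilton-Jacobi analysis characterizes the reach-avoid value by a Bellman equation whose backup is not a contraction, so the usual convergence theory for Q-learning does not apply. Building on the treatment of safety problems in [2], Hsu et al. [1] introduced a discounted reach-avoid backup that is a contraction. They showed that its fixed point is conservative and tends to the true value as $\gamma\to1$.

Later work changed the backup. Li et al. [3], [4] gave a contraction that recovers the reach-avoid set exactly for every $\gamma$, although the size of its fixed point mixes margin with arrival time. Theiler and Kantaros [5] recently proved the closest impossibility result to ours: a scalar contractive safety value whose sign is sound on every system must vanish at every state it certifies. Their argument uses the fact that events $T$ steps ahead affect the fixed point by at most a fraction $\gamma^T$ of its range. This gives no obstruction if the fixed point can be read to better accuracy than $\gamma^T$. In particular, it leaves open whether the margin could be decoded from a nonlinear encoding or from several coupled values.

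Coupled values are already used for composite tasks such as reach-always-avoid [6]. Lower bounds on their number are known for other objectives. For weighted sums of rewards, Xu [7] identifies the least dimension of an exact continuous recursion with a Hankel rank. That theorem concerns linear objectives and continuous readouts, whereas the reach-avoid objective is nonlinear and the exact method of [3], [4] uses a discontinuous test.

*Contribution.* We prove matching upper and lower bounds for contractions with $k$ heads.

- With a known horizon, the best order of convergence of a monotone scheme is exactly $k$ (Theorem 1). The upper bound comes from an explicit conservative backup.
- With an unknown horizon, $k$ heads distinguish exactly $k+1$ levels of the value, even at infinite precision (Theorem 2). The same limit holds for the policy, so evaluating the learned policy by rollouts does not recover the lost margin.
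- Requiring safety after arrival makes exact recovery of the winning set impossible for every $k$ (Theorem 3).

The last two results need a regularity assumption on the readout. We show by example that neither this assumption nor the monotonicity in Theorem 1 can be dropped.

## II. Background

### A. Reach-Avoid Values and Time Discounting

Fix a finite action set $\mathcal U$ with at least two elements, one of which is called $u_1$. A *system* consists of a state set $\mathcal S$, deterministic transitions $s\mapsto s_+^u$, and target and safety margins $l,g:\mathcal S\to[0,1]$.

We normalize the margins of [1] to $[-1,1]$ and apply $y\mapsto(1-y)/2$. Hence **larger values are better** throughout. The target is $\{l\ge1/2\}$ and the failure set is $\{g<1/2\}$. We write $\wedge,\vee$ for coordinatewise minimum and maximum, and $\|\cdot\|$ for the supremum norm.

The payoff of a trajectory $s_0,s_1,\dots$ is
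$$\sup_{\tau\ge0}\Big(l(s_\tau)\wedge\min_{\kappa\le\tau}g(s_\kappa)\Big).$$
The value $V(s)$ is the supremum of this payoff over trajectories from $s$. Restricting to $\tau\le T$ defines $V^T(s)$. Thus $V=\sup_TV^T$, and
$$V^0=l\wedge g,\qquad V^{t+1}(s)=g(s)\wedge\Big(l(s)\vee\max_uV^t(s_+^u)\Big).\tag{1}$$
The function $V$ is a fixed point of this recursion.

In this orientation, the discounted equation of [1] is
$$V_\gamma(s)=(1-\gamma)V^0(s)+\gamma\Big[g(s)\wedge\Big(l(s)\vee\max_uV_\gamma(s_+^u)\Big)\Big].$$
Conservativeness [1] and induction on (1) give $\gamma^TV^T\le V_\gamma\le V$. Therefore
$$V^T-(1-\gamma^T)\le V_\gamma\le V.\tag{2}$$

### B. Backups, Readouts and Selectors

Fix $\gamma\in(0,1)$ and $k\ge1$. A *$k$-head backup* is a map
$$F:[0,1]^2\times([0,1]^k)^{\mathcal U}\to[0,1]^k$$
that satisfies
$$\|F(a,b,\mathbf w)-F(a,b,\mathbf w')\|\le\gamma\max_u\|w_u-w'_u\|.$$
No continuity in the margins $a,b$ is assumed. On each system, Banach's theorem gives a unique *critic* $W:\mathcal S\to[0,1]^k$ with
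$$W(s)=F\big(l(s),g(s),(W(s_+^u))_{u\in\mathcal U}\big).$$
The backup is *monotone* if it is nondecreasing in all arguments. Monotonicity and contraction are the classical assumptions of abstract dynamic programming [8], and the backups of [1]–[4] have both.

A *readout* $\rho:[0,1]^k\to\mathbb R$ estimates the value by $\rho(W(s))$. Its Lipschitz constant is its *gain*, which bounds how much it amplifies errors in the critic.

A *selector* $\pi$ takes the same inputs as $F$ and returns an action. Its *regret* at $s$ is $V(s)$ minus the payoff of the resulting closed-loop trajectory.

As in [1], the maps $F,\rho,\pi$ are chosen without knowledge of the system.

**Running Example (corridor).** A *$c$-cell* is a state with margins $(l,g)=(c,1)$ at which all actions have the same successor. A *corridor* is a finite string of cells, the last of which is its own successor. The value at its entrance is its largest label.

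A $c$-cell transforms the critic of its successor by the contraction
$$F_c(w):=F(c,1,(w,\dots,w)).$$
Let $p_F(c)$ be the fixed point of $F_c$. The critic at the entrance of a corridor with labels $c_1,\dots,c_n$ is then $F_{c_1}\circ\dots\circ F_{c_{n-1}}(p_F(c_n))$.

All our lower bounds use finite systems. Placing their states on a line and interpolating gives Lipschitz dynamics and margins with the same values and critics at those states.

### C. Tame Readouts

Fix an o-minimal expansion of the real field [9], and call a set or function *tame* if it is definable in that structure with real parameters. A selector is tame if, for each fixed pair of margins, the inputs $\mathbf w$ producing each action form a tame set.

By Wilkie's theorem [10], one may take the real field with the exponential function. Every finite expression built from arithmetic, $\exp$, $\ln$ and exact comparisons is then tame. This includes finite ReLU, sigmoid and tanh networks, softmax, argmax, and tests for equality with zero.

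Tame sets are closed under Boolean operations, sections and topological closure. We use two published facts.

**(O1)** [9, Ch. 4, Thm. 1.8]. Each nonempty tame $X\subseteq\mathbb R^k$ has a dimension in $\{0,\dots,k\}$, and dimension is monotone under inclusion. If $\overline X\setminus X$ is nonempty, its dimension is strictly less than that of $X$.

**(O2)** (Marker and Steinhorn [11]). Every type over $\mathbb R$ is definable. In particular, if $\mathcal P$ is an ultrafilter on $\mathbb R^k$ and $A\subseteq\mathbb R^k\times\mathbb R^k$ is tame, then $\{w:A_w\in\mathcal P\}$ is tame, where $A_w=\{w':(w,w')\in A\}$.

## III. The Accuracy of Contractive Reach-Avoid Backups

We state the results here and prove them in the Appendix.

### A. Known Horizon and Order of Convergence

We seek guarantees of the same form as (2):
$$V^T-\varepsilon\le\rho(W)\le V\qquad\text{on every system.}\tag{3}$$
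Under (3), the test $\rho(W)\ge1/2$ accepts only states with $V\ge1/2$. It accepts every state that can finish within $T$ steps with margin $\varepsilon$ to spare. Allowing an error of $\varepsilon$ on the right as well would only change the optimum by a factor of two, since a constant can be subtracted from $\rho$.

Our first result reduces the design of a backup to the task of storing one number for $T$ steps under a contraction.

**Proposition 1 (Conservative Encoded Backups).** *Let $p:[0,1]\to[0,1]^k$ be nondecreasing. Let $G:[0,1]^k\to[0,1]^k$ be a nondecreasing $\gamma$-contraction with $G(p(c))\le p(c)$ for all $c$. Then*
$$F(a,b,\mathbf w)=p(b)\wedge\Big(p(a)\vee\bigvee_uG(w_u)\Big)\tag{4}$$
*is a monotone backup, and its critic satisfies $G^t(p(V^t))\le W\le p(V)$ for every $t\ge0$.*

The state-action form of (4) is
$$Q(s,u)=p(g(s))\wedge\Big(p(l(s))\vee G\Big(\bigvee_{u'}Q(s_+^u,u')\Big)\Big).$$
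It needs one sampled transition per update and is a contraction in the supremum norm. The tabular convergence argument of [1], based on [12], therefore applies to it.

Let $\varepsilon^*(k,\gamma,T,L)$ be the infimum of the errors $\varepsilon$ in (3), over monotone $k$-head backups and nondecreasing readouts of gain at most $L$. Both maps may depend on $k,\gamma,T,L$.

**Theorem 1 (Optimal Order of Convergence).** *Let $T\ge k$ and $L\ge e^{4k}$, and put*
$$\theta=\min\Big\{1,\frac{T\ln(1/\gamma)}{\ln L}\Big\}.$$
*Then*
$$\Big(\frac{\theta}{14k}\Big)^k\le\varepsilon^*(k,\gamma,T,L)\le(16k\theta)^k.$$
*The lower bound holds even if (3) is required only on corridors.*

For comparison, consider $T$ cells labeled $0$ followed by a cell labeled either $0$ or $1$. The two critics at the entrance differ by at most $\gamma^T$, which gives $\varepsilon\ge1-L\gamma^T$. This is the argument of [5], and it shows that (2) is exactly optimal at unit gain. It becomes vacuous once $L\ge\gamma^{-T}$, which holds for any fixed $L>1$ when $\gamma$ is close enough to $1$.

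Theorem 1 covers that regime. With one head, a monotone redesign can improve (2) by at most a factor of order $\ln L$. With $k$ heads and gain $e^{4k}$, the error can be reduced to $(4T\ln(1/\gamma))^k$. For fixed $k$ and $L$, the effective horizon $1/\ln(1/\gamma)$ needed for a small error $\varepsilon$ is therefore of order $T\varepsilon^{-1/k}$, compared with $T/\varepsilon$ in (2).

The construction stores the value one digit per head. Head $r$ contracts toward the number decoded from head $r-1$, so that only its last digit decays. The use of a chain of stages is reminiscent of the approximation of a deadline by an Erlang time [13].

### B. Unknown Horizon and Recoverable Level Sets

We now ask for guarantees that hold however long the task takes. We drop monotonicity and the bound on the gain. The backup is arbitrary, and only the readout or selector must be tame.

Let $\mathbb N=\{1,2,\dots\}$. A *tower* is a family of maps $w_j:\mathbb N^j\to[0,1]^k$, for $0\le j\le k+1$, such that
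$$\lim_{n\to\infty}w_{j+1}(\mathbf n,n)=w_j(\mathbf n)\qquad(0\le j\le k,\ \mathbf n\in\mathbb N^j).$$
Here $w_0$ is a single point. Write $E_j$ for the image of $w_j$.

**Running Example (corridor).** Given levels $c_0<\dots<c_{k+1}$, set
$$w_j(n_0,\dots,n_{j-1})=F_{c_0}^{n_0}\circ\dots\circ F_{c_{j-1}}^{n_{j-1}}(p_F(c_j)).\tag{5}$$
This is the critic at the entrance of a corridor of value $c_j$. The maps $F_c$ are continuous, and $F_{c_j}^n(w)\to p_F(c_j)$ for every $w$. Hence (5) is a tower.

**Proposition 2 (Inseparable Levels).** *Every tower has an index $j\in\{0,\dots,k\}$ with both of the following properties.*

1. *No tame set contains $E_{j+1}$ and is disjoint from $E_j$.*
2. *No tame set contains $E_{j+1}\times E_j$ and is disjoint from $E_j\times E_{j+1}$.*

The dimension count in the proof is the classical one that bounds chains of specializations in the real spectrum [14].

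**Theorem 2 (Optimal Horizon-Free Error and Regret).** *Let $F$ be any $k$-head backup, and let $0\le c_0<\dots<c_{k+1}\le1$. There is an index $j\in\{0,\dots,k\}$ for which the following hold over finite systems.*

*(a) No tame set contains $W(s)$ whenever $V(s)=c_{j+1}$ and excludes $W(s)$ whenever $V(s)=c_j$.*

*(b) Every tame selector obtains payoff at most $c_j$ from some state of value $c_{j+1}$.*

*Moreover, for every $\gamma\in(0,1)$, each of the following equals $1/(k+1)$:*

- *the least $\varepsilon$ for which a $k$-head backup and a tame readout satisfy $V-\varepsilon\le\rho(W)\le V$ on every system;*
- *the least worst-case regret of a $k$-head backup with a tame selector.*

The upper bounds come from running a copy of the backup of [3], [4] for each of $k$ thresholds. By part (a), no contractive coupling of $k$ heads recovers the level sets at $k+1$ distinct thresholds in $(0,1)$ through tame tests.

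## IV. Examples and Counterexamples

### A. Wall with Doors: Exact Sets versus Clearance

The experiments of [1] show reach-avoid policies keeping their distance from obstacles, while [3], [4] recover the exact reach-avoid set. One head cannot guarantee both properties.

**Corollary 1 (Loss of Clearance).** *Suppose a tame test of a one-head critic accepts all states with $V>1/2$ and rejects all states with $V<1/2$, on every finite system. Then, for every $\delta\in(0,1/2)$, every tame selector obtains payoff at most $1/2+\delta$ from some state of value $1$.*

The lost margin can consist entirely of obstacle clearance. Replace each $c$-cell by a position along a wall, with margins $(0,1)$. Action $u_1$ moves on to the next cell. Every other action enters a door with margins $(0,c)$, which leads to an absorbing target with margins $(1,1)$.

Such a cell still acts on the next cell's critic by a contraction depending only on $c$, and the value is still the largest label. The proofs of the lower bounds in Theorem 2 and Corollary 1 are therefore unchanged. On some wall, the selector passes arbitrarily close to failure, or never arrives, although a route with full clearance exists.

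### B. Reach-Always-Avoid: Safety after Arrival

Call a state *winning* if some trajectory from it visits the target and never visits the failure set, either before or afterwards.

Each requirement alone needs only one head. For reaching, this follows from the construction in Theorem 2. For safety, the solution of
$$W(s)=\mathbf 1[g(s)<1/2]\vee\gamma\min_uW(s_+^u)$$
vanishes exactly on the safe set. When all actions have the same effect, these two heads decide the conjunction. With a choice of actions, no number of heads does.

**Theorem 3 (No Exact Contraction for Reach-Always-Avoid).** *For every $k$, every $\gamma\in(0,1)$, every $k$-head backup and every tame $X\subseteq\mathbb R^k$, there is a finite system on which $\{s:W(s)\in X\}$ differs from the winning set.*

The undiscounted problem does decompose into an avoid problem followed by a reach-avoid problem [6]. One can also solve a discounted safety problem, test its solution for equality with zero, and use the result to define a second problem. That coupling is discontinuous. Theorem 3 shows that it cannot be replaced by any joint contraction with a tame readout. A related difficulty with one particular discounted value was observed in [15]. Our proof uses an alternating chain of the kind that underlies Wagner's hierarchy [16].

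### C. Digit Encoding: Necessity of the Assumptions

Without restrictions on the decoder, one real number can hold an infinite sequence, as in the Cantor encodings of Siegelmann and Sontag [17].

**Proposition 3 (Unrestricted Scalar Backups).** *Let $N\ge1$ be an integer and put $B=1+2N/\gamma$. There is a one-head backup with a readout satisfying $V-1/N\le\rho(W)\le V$ on every system. For each $T$, the same backup has a readout of gain at most $2B^{T+1}$ that satisfies (3) with $\varepsilon=1/N$.*

The first statement shows that Theorem 2 needs a restriction such as tameness. For fixed $T$ and $\gamma$, the second gives error $O(L^{-1/(T+1)})$, which eventually falls below the lower bound of Theorem 1. Monotonicity therefore cannot be removed from that theorem.

## V. Conclusion

We have measured how far discounted reach-avoid learning can be improved while keeping a contractive backup. At a known horizon and fixed gain, monotone schemes with $k$ heads converge at order $k$ and no faster. Without a horizon bound, tame readouts and selectors must lose $1/(k+1)$ of the margin range, and no finite number of heads decides reach-always-avoid.

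These results concern exact fixed points on deterministic systems, and we have not tested the multi-head backup with function approximation. Two questions remain open: the sharp dependence on $k$ of the constants in Theorem 1, and the best order of convergence of non-monotone schemes at fixed gain.

## Appendix: Proofs

We repeatedly use the following comparison principle. If a nondecreasing contraction $\Phi$ satisfies $\Phi(w)\le w$, then its fixed point is at most $w$, because the iterates from $w$ decrease to it.

### Proof of Proposition 1

The map (4) is nondecreasing, and it is a $\gamma$-contraction because $\wedge$ and $\vee$ are nonexpansive. Note that any nondecreasing map from $[0,1]$ to $[0,1]^k$ commutes with finite minima and maxima.

Since $G\circ p\le p$, applying the backup to $p(V)$ gives at most
$$p(g(s))\wedge\Big(p(l(s))\vee\bigvee_up(V(s_+^u))\Big)=p(V(s)).$$
By comparison, $W\le p(V)$.

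For the lower bound, $W\ge p(g)\wedge p(l)=p(V^0)$. Suppose $W\ge G^t(p(V^t))$, and put $\psi=G^{t+1}\circ p$. The map $\psi$ is nondecreasing and satisfies $\psi\le p$. Thus
$$W(s)\ge\psi(g(s))\wedge\Big(\psi(l(s))\vee\bigvee_u\psi(V^t(s_+^u))\Big)=\psi(V^{t+1}(s)).\qquad\blacksquare$$

### Proof of Theorem 1: upper bound

If $16k\theta\ge1$, the readout $\rho=0$ suffices. Otherwise, put
$$x=T\ln(1/\gamma),\qquad\lambda=\frac{\ln L}{4k}\ge1,\qquad M=\Big\lfloor\frac{\lambda}{2x}\Big\rfloor.$$
Then $4x/\lambda=16k\theta<1$, so $M\ge2$ and $1/M\le16k\theta$. Set $q=e^{-\lambda/M}$ and $K=e^{2\lambda}=q^{-2M}$. Since $\lambda/M\ge2x$, we have $q\le\gamma^{2T}$.

*Step 1: digits and decoders.* Let $d_1,d_2,\dots$ be the base-$M$ digits of $c\in[0,1]$. Use the terminating expansion when there is a choice, and take all digits equal to $M-1$ for $c=1$. Let $c^{(r)}=\sum_{i\le r}d_iM^{-i}$, with $c^{(0)}=0$. For $1\le r\le k$, define
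$$h_r(c)=M^{1-r}q^{2(M-1-d_r)},\qquad J_r(c)=\big[c^{(r-1)}+qh_r(c),\ c^{(r-1)}+h_r(c)\big].$$
The interval $J_r(c)$ lies in $[0,1]$ and depends only on $c^{(r)}$.

When $c^{(r)}$ increases by $M^{-r}$, the new interval lies to the right of the old one. There are two cases for the gap between them.

1. If $d_r<M-1$, the gap is $h_r(c)(q^{-1}-1)\ge M^{1-r}q^{2M}\lambda/M\ge M^{-r}/K$.
2. If $d_r=M-1$, the gap is $M^{1-r}q^{2M-1}\ge M^{-r}/K$.

Interpolate linearly across the gaps and extend by constants at both ends. This gives a nondecreasing $K$-Lipschitz function $\phi_r:\mathbb R\to[0,1]$ that equals $c^{(r)}$ on $J_r(c)$, for every $c$.

*Step 2: the scheme.* With $\alpha=\gamma/(2K)$, define
$$\begin{aligned}
p(c)_r&=\alpha^{r-1}\big(c^{(r-1)}+h_r(c)\big),\\
G(w)_1&=\gamma^2w_1,\\
G(w)_r&=\gamma^2w_r+(1-\gamma^2)\,\alpha^{r-1}\phi_{r-1}\big(w_{r-1}/\alpha^{r-2}\big)\qquad(r\ge2),\\
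\rho(w)&=\phi_k\big(w_k/\alpha^{k-1}\big).
\end{aligned}$$
The maps $p,G,\rho$ are nondecreasing, and $p$ and $G$ take values in $[0,1]^k$. The Lipschitz constant of $G$ is at most
$$\gamma^2+(1-\gamma^2)\alpha K=\gamma^2+\tfrac12\gamma(1-\gamma^2)\le\gamma.$$
Since $2\le e^\lambda$ and $1/\gamma\le e^x\le e^\lambda$, the gain of $\rho$ is at most
$$K\alpha^{1-k}\le(2K/\gamma)^k\le e^{4\lambda k}=L.$$

*Step 3: accuracy.* We claim that, for $0\le t\le T$,
$$G^t(p(c))_r=\alpha^{r-1}\big(c^{(r-1)}+\gamma^{2t}h_r(c)\big).\tag{6}$$
This holds at $t=0$. If it holds at some $t\le T$, then $q\le\gamma^{2t}\le1$ places $G^t(p(c))_r/\alpha^{r-1}$ in $J_r(c)$ for every $r$. Each $\phi_r$ therefore returns $c^{(r)}$, and substitution into $G$ gives (6) at $t+1$.

It follows that $G(p(c))\le p(c)$ and
$$\rho(G^T(p(c)))=\rho(p(c))=c^{(k)}\in[c-M^{-k},c].$$
Applying $\rho$ to the inequalities of Proposition 1 gives (3) with $\varepsilon=M^{-k}\le(16k\theta)^k$. $\blacksquare$

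### Proof of Theorem 1: lower bound

Suppose a monotone backup $F$ and a nondecreasing $L$-Lipschitz readout $\rho$ satisfy (3) on corridors. We will construct nested intervals of values. On each new interval, one more head has decayed too far to distinguish the endpoints.

*Step 1: consequences of monotonicity.* Write $p=p_F$, $G=F_0$ and $z_\tau(c)=G^\tau(p(c))$. If $c\le c'$, then $F_c(p(c'))\le p(c')$. Hence $p$ is nondecreasing, and $G(p(c))\le p(c)$ for all $c$. It follows that $z_\tau(c)$ is nondecreasing in $c$ and nonincreasing in $\tau$.

Apply (3) to a single absorbing $c$-cell, and to that cell preceded by $T$ cells labeled $0$. Together with monotonicity in $\tau$, this gives
$$\rho(p(c))\le c,\qquad\rho(z_\tau(c))\ge c-\varepsilon\quad(0\le\tau\le T).\tag{7}$$

Suppose $w\in[0,1]^k$ satisfies $w\le p(a)+\delta\mathbf 1$, where $\delta\ge0$. Then $w\vee p(a)$ is within $\delta$ of $p(a)$. Monotonicity and the Lipschitz bounds yield
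$$G^\tau(w)\le p(a)+\gamma^\tau\delta\mathbf 1,\qquad\rho(w)\le a+L\delta.\tag{8}$$

*Step 2: the claim.* Set
$$t=\lfloor T/k\rfloor\ge\frac T{2k},\qquad n=\lfloor6k/\theta\rfloor+1\le\frac{7k}\theta,\qquad\Delta_i=(2n)^{-i}.$$
It suffices to prove $\varepsilon\ge\Delta_k$, so assume $\varepsilon<\Delta_k$.

We claim that, for each $i=0,\dots,k$, there are an interval $[a,b]\subseteq[0,1]$ of length $\Delta_i$ and a set $R$ of $i$ heads such that
$$z_{it}(b)_r\le p(a)_r\quad(r\in R),\qquad\|p(b)-p(a)\|_1\le4^ik\Delta_i.\tag{9}$$
At $i=k$, the claim gives $z_{kt}(b)\le p(a)$. Then (7) implies $b-\varepsilon\le a$, contradicting $\varepsilon<\Delta_k$.

*Step 3: the induction.* For $i=0$, take $[0,1]$ and $R=\emptyset$. Suppose (9) holds for some $i<k$. On $[a,b]$, define the nonnegative, nondecreasing function
$$D(c)=\max_{r\notin R}\big(p(c)_r-p(a)_r\big).$$
Using (9) for heads in $R$, and $z_{it}(c)\le p(c)$ for the others, we obtain
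$$z_{it}(c)\le p(a)+D(c)\mathbf 1\qquad(c\in[a,b]).\tag{10}$$

Let $m=(a+b)/2$. By (7), (8) and (10), we have $m-\varepsilon\le a+LD(m)$. Since $\varepsilon<\Delta_k\le\Delta_i/4$, this gives $D(m)\ge\Delta_i/(4L)$. Also, $D(b)\le4^ik\Delta_i$ by (9). Using $4^kk\le e^{2k}\le\sqrt L$, we conclude that
$$D(b)/D(m)\le4^kkL\le L^{3/2}.\tag{11}$$

Divide $[m,b]$ into $n$ equal intervals, each of length $\Delta_{i+1}$. We seek one of them, $[a',b']$, satisfying
$$\gamma^tD(b')\le D(a'),\qquad\|p(b')-p(a')\|_1\le4^{i+1}k\Delta_{i+1}.\tag{12}$$
The ratios $D(b')/D(a')$ are at least $1$, and their product is bounded by (11). Hence the number of intervals violating the first condition is at most
$$\frac{3\ln L}{2t\ln(1/\gamma)}\le\frac{3k}\theta<\frac n2.$$
Since $p$ is nondecreasing, its $\ell_1$ increments sum to at most $4^ik\Delta_i$. The threshold in the second condition is $2/n$ times this bound, so fewer than $n/2$ intervals violate it. Some interval therefore satisfies (12).

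For this interval, (8), (10) and (12) give
$$z_{(i+1)t}(b')\le p(a)+\gamma^tD(b')\mathbf 1\le p(a)+D(a')\mathbf 1.$$
Choose $r^*\notin R$ attaining the maximum in $D(a')$. In coordinate $r^*$, the right side equals $p(a')_{r^*}$. For $r\in R$, we still have
$$z_{(i+1)t}(b')_r\le z_{it}(b)_r\le p(a)_r\le p(a')_r.$$
Thus $[a',b']$ and $R\cup\{r^*\}$ satisfy (9) at $i+1$. This proves the claim, and so $\varepsilon\ge(2n)^{-k}\ge(\theta/(14k))^k$. $\blacksquare$

### Proof of Proposition 2

Fix a nonprincipal ultrafilter $\omega$ on $\mathbb N$. Let $\omega^0$ be the ultrafilter on the one-point set $\mathbb N^0$. Define ultrafilters on $\mathbb N^{j+1}$ recursively by
$$I\in\omega^{j+1}\iff\big\{\mathbf n:\{n:(\mathbf n,n)\in I\}\in\omega\big\}\in\omega^j.$$
Then $\mathcal P_j=\{X\subseteq\mathbb R^k:w_j^{-1}(X)\in\omega^j\}$ is an ultrafilter containing $E_j$.

Suppose $X\in\mathcal P_{j+1}$. For all $\mathbf n$ in some member of $\omega^j$, we have $w_{j+1}(\mathbf n,n)\in X$ for infinitely many $n$, and hence $w_j(\mathbf n)\in\overline X$. Therefore
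$$X\in\mathcal P_{j+1}\ \Longrightarrow\ \overline X\in\mathcal P_j.\tag{13}$$

Let $\delta_j\in\{0,\dots,k\}$ be the least dimension of a tame member of $\mathcal P_j$. We show that $\delta_j<\delta_{j+1}$ whenever $\mathcal P_j$ and $\mathcal P_{j+1}$ disagree on a tame set.

After complementing if necessary, that set belongs to $\mathcal P_{j+1}$ but not to $\mathcal P_j$. Intersect it with a tame member of $\mathcal P_{j+1}$ of least dimension. The result is a tame set $X\in\mathcal P_{j+1}\setminus\mathcal P_j$ of dimension $\delta_{j+1}$. By (13), $\overline X\setminus X\in\mathcal P_j$. This set is nonempty, so (O1) gives $\delta_j<\delta_{j+1}$.

The $k+2$ integers $\delta_0,\dots,\delta_{k+1}$ cannot increase strictly within $\{0,\dots,k\}$. Hence, for some $j$, the ultrafilters $\mathcal P_j$ and $\mathcal P_{j+1}$ contain the same tame sets. A set containing $E_{j+1}$ and disjoint from $E_j$ belongs to $\mathcal P_{j+1}\setminus\mathcal P_j$, so it is not tame. This proves part 1.

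For part 2, suppose a tame set $A$ contains $E_{j+1}\times E_j$ and is disjoint from $E_j\times E_{j+1}$. By (O2), the set $Z=\{w:A_w\in\mathcal P_j\}$ is tame.

- If $w\in E_{j+1}$, then $A_w\supseteq E_j$, so $w\in Z$.
- If $w\in E_j$, then $A_w$ is disjoint from $E_{j+1}$, so $A_w\notin\mathcal P_{j+1}$. Since $A_w$ is tame, also $A_w\notin\mathcal P_j$. Thus $w\notin Z$.

The set $Z$ contradicts part 1. $\blacksquare$

### Proof of Theorem 2

*Lower bounds.* Apply Proposition 2 to the tower (5). Part 1 gives (a).

For (b), consider a state with margins $(0,1)$ at which $u_1$ enters one corridor and all other actions enter a second corridor. Given a tame selector $\pi$, the set
$$A=\{(w,w'):\pi(0,1,(w,w',\dots,w'))=u_1\}$$
is tame. By part 2, either some pair in $E_{j+1}\times E_j$ lies outside $A$, or some pair in $E_j\times E_{j+1}$ lies in $A$. Attach the two corridors that realize this pair. The initial state has value $c_{j+1}$, and in either case $\pi$ enters the corridor of value $c_j$.

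Now take $c_i=i/(k+1)$. Part (b) gives regret at least $1/(k+1)$. If a tame readout had error $\varepsilon<1/(k+1)$, the tame set $\{\rho>c_j\}$ would contradict (a).

*Upper bounds.* Keep $c_r=r/(k+1)$, and use (4) with $p(c)_r=\mathbf 1[c>c_r]$ and $G(w)=\gamma w$. Let
$$\tau_r(s)=\inf\{t:V^t(s)>c_r\}.$$
By (1), $\tau_r(s)$ is infinite if $g(s)\le c_r$, zero if $l(s)\wedge g(s)>c_r$, and equal to $1+\min_u\tau_r(s_+^u)$ otherwise. Hence $W_r=\gamma^{\tau_r}$ solves the fixed-point equation, with $\gamma^\infty=0$. In particular, $W_r>0$ exactly when $V>c_r$.

Let $\rho(w)$ be the number of positive coordinates of $w$, divided by $k+1$. This readout is tame and satisfies $V-1/(k+1)\le\rho(W)\le V$.

Let $\pi$ choose an action maximizing $(w_{u,k},\dots,w_{u,1})$ lexicographically, with ties broken in a fixed order. This selector is tame. Write $\nu(s)$ for the number of positive heads at $s$, and let $i=\nu(s_0)$. Since $V(s_0)\le c_{i+1}$, it suffices to show that the payoff from $s_0$ is at least $c_i$. This is immediate if $i=0$.

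Suppose $i\ge1$, and consider a state $s$ with $r=\nu(s)\ge i$. Then $g(s)>c_r\ge c_i$. If $l(s)\le c_i$, we have $\tau_r(s)=1+\min_u\tau_r(s_+^u)<\infty$. The selected successor therefore has either a larger $\nu$, or the same $\nu$ and a smaller $\tau_r$. Only finitely many such steps can occur consecutively. The trajectory thus reaches a state with $l>c_i$, with $g>c_i$ up to and including that state. $\blacksquare$

### Proof of Corollary 1

Apply Theorem 2 with $k=1$ and levels $0,\ 1/2+\delta,\ 1$. The given test separates the first two levels, so (a) forces $j=1$. Part (b) is then the claim. $\blacksquare$

### Proof of Theorem 3

We use neutral, target and failure states, with margins $(0,1)$, $(1,1)$ and $(0,0)$ respectively. A neutral cell acts on the critic by $F_0$, and a target cell acts by $F_1$. Let $z=p_F(0)$ be the critic at an absorbing neutral state, and let $e$ be the critic at an absorbing failure state. A neutral fork acts by
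$$Y(w,w')=F(0,1,(w,w',\dots,w')).$$
Define
$$\begin{aligned}
w_0&=z,\\
w_1(n)&=F_0^n\big(Y(F_1(z),z)\big),\\
w_{j+2}(n,n',\mathbf n)&=F_0^n\Big(Y\big(F_1(F_0^{n'}(e)),\,w_j(\mathbf n)\big)\Big).
\end{aligned}$$
Each expression is the critic at the initial state of a finite system.

- The system for $w_0$ has no target and is losing.
- The system for $w_1$ offers a branch that visits the target and then stays neutral forever. It is winning.
- The system for $w_{j+2}$ offers two branches. The first visits the target and then inevitably fails. The second enters the system for $w_j$. It is therefore winning exactly when the system for $w_j$ is.

Thus the points of $E_j$ come from winning states for odd $j$ and from losing states for even $j$.

Since $F_0^n(w)\to z$ for every $w$, we have $w_1(n)\to w_0$ as $n\to\infty$, and $w_2(n,n')\to w_1(n)$ as $n'\to\infty$. By continuity, the limit relation between $w_{j+1}$ and $w_j$ implies the one between $w_{j+3}$ and $w_{j+2}$. Hence $w_0,\dots,w_{k+1}$ is a tower.

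If $X$ identified the winning states on all these systems, then for every $j$ either $X$ or its complement would contain $E_{j+1}$ and be disjoint from $E_j$. This contradicts Proposition 2. $\blacksquare$

### Proof of Proposition 3

Write $[c]=\lfloor Nc\rfloor$. Encode a sequence $\sigma=(\sigma_t)_{t\ge0}$ with entries in $\{0,\dots,N\}$ by
$$\langle\sigma\rangle=\sum_{t\ge0}\sigma_tB^{-t-1}\in[0,\gamma/2].$$
If two sequences agree before index $t$, their codes differ by at most $(\gamma/2)B^{-t}$. Consequently, if they first differ at index $t$, their codes differ by at least $B^{-t-1}/2$. In particular, the encoding is injective.

On tuples of codes, define $F(a,b,(\langle\sigma^u\rangle)_u)=\langle\sigma\rangle$, where
$$\sigma_0=[a\wedge b],\qquad\sigma_{t+1}=[b]\wedge\big([a]\vee\max_u\sigma_t^u\big).$$
Suppose $t$ is the first index at which two input tuples differ. Their distance is at least $B^{-t-1}/2$. Their outputs agree before index $t+1$, so they differ by at most $(\gamma/2)B^{-t-1}$. Thus $F(a,b,\cdot)$ is $\gamma$-Lipschitz on tuples of codes.

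A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant [18]. Extending and clipping to $[0,1]$ gives a one-head backup. By (1) and uniqueness, its critic is $W(s)=\langle([V^t(s)])_{t\ge0}\rangle$.

The readout $\langle\sigma\rangle\mapsto\max_t\sigma_t/N$, extended arbitrarily, proves the first statement. The readout $\langle\sigma\rangle\mapsto\sigma_T/N$ takes values in $[0,1]$ and differs only between codes at distance at least $B^{-T-1}/2$. It is therefore $2B^{T+1}$-Lipschitz, and its Lipschitz extension proves the second statement. $\blacksquare$

## References

[1] K.-C. Hsu, V. Rubies-Royo, C. J. Tomlin, and J. F. Fisac. "Safety and liveness guarantees through reach-avoid reinforcement learning." *Robotics: Science and Systems*, 2021. arXiv:2112.12288.

[2] J. F. Fisac, N. F. Lugovoy, V. Rubies-Royo, S. Ghosh, and C. J. Tomlin. "Bridging Hamilton-Jacobi safety analysis and reinforcement learning." *ICRA*, 2019.

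[3] J. Li, D. Lee, S. Sojoudi, and C. J. Tomlin. "Infinite-horizon reach-avoid zero-sum games via deep reinforcement learning." arXiv:2203.10142.

[4] J. Li, D. Lee, J. Lee, K. S. Dong, S. Sojoudi, and C. Tomlin. "Certifiable reachability learning using a new Lipschitz continuous value function." arXiv:2408.07866.

[5] S. Theiler and Y. Kantaros. "Pick two: Soundness, depth, and contraction in learned Hamilton-Jacobi safety values." arXiv:2612.35355.

[6] W. Sharpless, D. Hirsch, S. Tonkens, N. Shinde, and S. Herbert. "Dual-objective reinforcement learning with novel Hamilton-Jacobi-Bellman formulations." arXiv:2506.16016.

[7] Y. Xu. "When can an infinite-stream evaluation support dynamic programming? Compatibility, recursive compression, and generalized summation." arXiv:2610.02842.

[8] E. V. Denardo. "Contraction mappings in the theory underlying dynamic programming." *SIAM Review* 9, 1967.

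[9] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[10] A. J. Wilkie. "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function." *J. Amer. Math. Soc.* 9, 1996.

[11] D. Marker and C. I. Steinhorn. "Definable types in o-minimal theories." *J. Symbolic Logic* 59, 1994.

[12] J. N. Tsitsiklis. "Asynchronous stochastic approximation and Q-learning." *Machine Learning* 16, 1994.

[13] P. Carr. "Randomization and the American put." *Review of Financial Studies* 11, 1998.

[14] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

[15] G. Chenevert, J. Li, A. Kannan, S. Bae, and D. Lee. "Deep reinforcement learning for reach-avoid-stay problems." *ICRA*, 2026. arXiv:2410.02898.

[16] K. Wagner. "On ω-regular sets." *Information and Control* 43, 1979.

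[17] H. T. Siegelmann and E. D. Sontag. "On the computational power of neural nets." *J. Comput. Syst. Sci.* 50, 1995.

[18] E. J. McShane. "Extension of range of functions." *Bull. Amer. Math. Soc.* 40, 1934.
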